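\documentclass[11pt]{scrartcl}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\e}{\epsilon}
\newcommand{\sel}{\mathsf{select}}
\newcommand{\sw}{\mathsf{sweep}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Stochastic convergence to fixed size Pareto set approximations
  with unknown objective ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much of an archive of size $k$ is lost,
compared with a suitably scaled grid, when the ranges of the objectives
over the Pareto front are unknown. The search space is finite and the
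number $m$ of objectives is fixed. For $k \ge 2^{m+1}$ we give a
selection rule, invariant under shifting and rescaling each objective,
with which random search converges with probability one to a subset of
the Pareto set. The limit is an $\e$-Pareto set simultaneously for all
tolerance vectors $\e$ that are at least $1/k$ times the ranges and for
which grids of mesh about $\e$ have at most $c_m k/\log^{m-1} k$
nondominated boxes. For $m \ge 3$ the order of the logarithmic factor is
optimal among all archivers with bounded memory whose state converges,
even if they are randomized and only have to meet tolerances
proportional to the ranges. For such tolerances the factor disappears if
$m=2$ or if the ranges are given. On every problem, the error of the
rule relative to the ranges is at most $32\,k^{-1/(m-1)}$, which is
optimal up to an absolute constant.
\end{abstract}

\section{Introduction}

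Let $\X$ be a finite search space and let $f = (f_1,\ldots,f_m) : \X \to
\Real^m$, $m \ge 2$, be a vector of objectives to be maximized. We work
in the objective space $\Y = f(\X)$, with the understanding that one
preimage is kept with each stored vector. Inequalities between vectors
are componentwise, $[m] = \{1,\ldots,m\}$, $\one = (1,\ldots,1)$, and
logarithms are binary. A vector $y$ \emph{weakly dominates} $y'$ if $y
\ge y'$. The maximal elements of $\Y$ form the \emph{Pareto front}
$\Y^*$.

\begin{definition}[$\e$-dominance]
Let $\e \in \Real^m$, $\e \ge 0$. A vector $y$ $\e$-dominates $y'$ if $y
+ \e \ge y'$. A set $\A \subseteq \Y$ is an $\e$-approximate Pareto set
if each element of $\Y$ is $\e$-dominated by an element of $\A$. It is
an $\e$-Pareto set if also $\A \subseteq \Y^*$.
\end{definition}

Objectives usually have unrelated units, and then a tolerance that is
the same in all components has little meaning. It is customary to
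measure each error against the extent of the front.

\begin{definition}[range vector]
The ideal point $\bar y$ and the nadir point $\underline y$ are the
componentwise maximum and minimum of $\Y^*$. The range vector is $r =
\bar y - \underline y$. A set has normalized error at most $\eta$ if it
is an $\eta r$-approximate Pareto set.
\end{definition}

The tolerances that can be met with $k$ vectors depend on the problem.
Following Laumanns \cite{L07}, we take grids as the standard of
comparison.

\begin{definition}[grid size]
In the grid with origin $o \in \Real^m$ and mesh $w \in (0,\infty)^m$,
the box index vector of $y$ is $(\lfloor (y_i - o_i)/w_i \rfloor)_{i \in
[m]}$. The nondominated boxes are those whose index vectors are maximal
among the index vectors of $\Y$. For $\e \in (0,\infty)^m$, let $N(\e)$
be the largest number of nondominated boxes in any grid with $\e/2 \le w
\le \e$.
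\end{definition}

Every nondominated box contains an element of $\Y^*$, and choosing one
from each gives an $\e$-Pareto set. Thus $N(\e)$ is the capacity with
which a grid reaches tolerance $\e$, wherever its origin lies and
however its mesh is rounded within a factor of two. It may exceed the
size of a smallest $\e$-Pareto set.

We study Algorithm~\ref{RS}, in which $\sel$ returns at most $k$ of the
vectors passed to it and knows nothing else about the problem. Can the
archive $\A_t$ be made to converge to a set of small normalized error?
If so, by how much must $k$ exceed $N(\eta r)$ to ensure error $\eta$?
For fixed $m \ge 3$ and errors $\eta \ge 1/k$, we show that a factor of
order $\log^{m-1} k$ is necessary and sufficient.

\begin{algorithm}[t]
  \caption{Random search with an archive}
  \label{RS}
  \begin{algorithmic}[1]
    \STATE $\A_0 \leftarrow \emptyset$
    \FOR{$t = 1,2,\ldots$}
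    \STATE Sample $x_t \in \X$ uniformly and independently of the past
    \STATE $\A_t \leftarrow \sel(\A_{t-1} \cup \{f(x_t)\})$
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

\section{Related work and previous results}

Papadimitriou and Yannakakis \cite{PY00} used grids to obtain small
approximate Pareto sets. The choice of a nearly smallest such set, or of
the best $k$ points, is studied in \cite{DY09} for algorithms that have
access to the whole problem. For archives of bounded size, Rudolph and
Agapie \cite{RA00} proved convergence to a subset of the Pareto set,
without a bound on the error. The archivers of Laumanns, Thiele, Deb and
Zitzler \cite{LTDZ02} meet a prescribed tolerance, with a size that
depends on the extent of the objective space.

Two results are closest to ours. The adaptive grid of Knowles and Corne
\cite{KC03} moves its boundaries with the archive and so adjusts to the
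units of the objectives. Its guarantee assumes that the boundaries
converge, which is known only in special cases, and the archive itself
may oscillate. Laumanns \cite{L07}, see also Laumanns and Zenklusen
\cite{LZ11}, obtained convergence by fixing in advance a hierarchy of
grids with mesh $2^b \one$. His archive reaches the finest level with at
most $k$ nondominated boxes, and he regards the fixed grid as essential
for convergence. The resulting tolerance is the same in all objectives,
however, so it can exceed the whole range of an objective whose
numerical values are small.

The properties of these and other archivers are compared in
\cite{LKL11,LLY24}. Li, L\'opez-Ib\'a\~nez and Yao \cite{LLY24} show
that any fixed weakly Pareto compliant indicator yields a convergent
archiver, and Bringmann and Friedrich \cite{BF14} analyze the
hypervolume with a fixed reference point. Monotonicity can be lost when
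the reference point follows the archive \cite{LLY24}. To our knowledge,
no bounded archiver has been shown to converge for $m \ge 3$ with a
nontrivial bound on the normalized error.

The difficulty lies in the nadir point. For $m \ge 3$ it is not
determined by the optima of the single objectives \cite{IS88}. Ehrgott
and Tenfelde-Podehl \cite{ET03} compute it from the complete fronts of
the subproblems with $m-1$ objectives, which a bounded archive cannot
hold.

We combine their idea of passing to fewer objectives with the multilevel
grid of \cite{L07}. Approximations for the smaller sets of objectives
determine the boundaries of the grid for a larger set. These boundaries
may be far from the nadir point, but every vector beyond them is already
approximated. Section~\ref{sec:upper} proves convergence and the error
bounds. Section~\ref{sec:lower} shows for $m \ge 3$ that no convergent
archiver with bounded memory can estimate the ranges, and that it must
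therefore provide for many possible ranges at once. The upper and lower
bounds also match when an error of $\lambda\eta$ is accepted in place of
$\eta \ge 1/k$. For fixed $m \ge 3$, large $k$ and $1 \le \lambda \le
k^{1/8}$, the factor lost in capacity is of order
\[
\Lambda = \left( \frac{\log k}{\log 2\lambda} \right)^{m-1}.
\]

\section{Stochastic convergence analysis}
\label{sec:upper}

Throughout this section, $k \ge 2^{m+1}$ and $1 \le \lambda \le k$. The
case of main interest is $\lambda = 1$. Put
\[
\ell = \lceil \log k \rceil + 1, \quad
g = \lfloor \log 2\lambda \rfloor, \quad
B = \left\lfloor \frac{k}{2^{m+1}} \right\rfloor, \quad
K = \left\lfloor \frac{B}{m (\lfloor \ell/g \rfloor + 1)^{m-1}}
\right\rfloor .
\]
For $S \subseteq [m]$ let
\[
D_S = \bigl\{ b \in \{0, g, 2g, \ldots, \lfloor \ell/g \rfloor g\}^S
\bigm| \min\nolimits_i b_i = 0 \bigr\},
\]
so that $K |D_S| \le B$. The elements of $D_S$ describe the shapes of
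the boxes that will be tried.

\begin{definition}[window and box index]
Let $S \subseteq [m]$ and $o, s \in \Real^m$ with $s \ge 0$. The window
is $W = \{ y \in \Real^m \mid y_i \ge o_i \text{ for all } i \in S \}$.
For $e \in \Nat_0^S$ let
\[
\beta_e(y) = \left( \left\lfloor 2^{e_i - 1} \, \frac{y_i - o_i}{s_i}
\right\rfloor \right)_{i \in S},
\]
where a component with $s_i = 0$ is defined to be $0$.
\end{definition}

Each $\beta_e$ is monotone. For $e' \le e$ we have
\begin{equation}
\label{eq:nested}
\beta_{e'}(y)_i = \bigl\lfloor \beta_e(y)_i / 2^{e_i - e'_i}
\bigr\rfloor ,
\end{equation}
so $\beta_e(y) \ge \beta_e(y')$ implies $\beta_{e'}(y) \ge
\beta_{e'}(y')$.\footnote{Rounding down is needed here. With rounding to
the nearest integer, as in the preprint \cite{L07}, the values $0.9$ and
$1.1$ share a box of width $1$ but not a box of width $2$.}

The selection rule is given in Algorithms~\ref{alg:select}
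and~\ref{alg:sweep}. We call the execution of lines 6 and 7 of
Algorithm~\ref{alg:select} for a set $S$ \emph{stage $S$}. Only the
archive is carried from one iteration to the next. For fixed $m$, a call
takes a number of arithmetic and rounding operations polynomial in $k$.
A transformation $y_i \mapsto \alpha_i y_i + \gamma_i$ with $\alpha_i >
0$ changes no box index and no comparison, so the rule is invariant
under it.

\begin{algorithm}[t]
  \caption{$\sel(P)$}
  \label{alg:select}
  \begin{algorithmic}[1]
    \STATE $\A \leftarrow \emptyset$
    \FOR{$i = 1,\ldots,m$}
    \STATE Add to $\A$ the $y \in P$ with lexicographically largest
    $(y_i, y)$
    \ENDFOR
    \FOR{all $S \subseteq [m]$ with $|S| \ge 2$, in a fixed order of
      nondecreasing size}
    \STATE $o_i \leftarrow \min_{a \in \A} a_i$ and $s_i \leftarrow
    \max_{a \in \A} a_i - o_i$ for all $i \in [m]$
    \STATE $\A \leftarrow \A \cup \sw(P,S,o,s,0,B) \cup
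    \bigcup_{b \in D_S} \sw(P,S,o,s,b,K)$
    \ENDFOR
    \WHILE{$|\A| < k$ and some $y \in P$ is weakly dominated by no
      element of $\A$}
    \STATE Add the lexicographically largest such $y$ to $\A$
    \ENDWHILE
    \STATE \textbf{return} $\A$
  \end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
  \caption{$\sw(P,S,o,s,b,n)$, where $\beta^j$ stands for
    $\beta_{b + j\one}$}
  \label{alg:sweep}
  \begin{algorithmic}[1]
    \STATE $C \leftarrow \emptyset$
    \FOR{$j = 0,\ldots,\ell$}
    \WHILE{$|C| < n$ and some $y \in P \cap W$ has $\beta^j(c) \not\ge
      \beta^j(y)$ for all $c \in C$}
    \STATE Add to $C$ the such $y$ whose key $(\beta^0(y), \ldots,
    \beta^\ell(y), y)$ is lexicographically largest
    \ENDWHILE
    \ENDFOR
    \STATE \textbf{return} $C$
  \end{algorithmic}
\end{algorithm}

We first prove convergence, which depends only on the way in which
$\sel$ accesses its argument. We then examine the limit.

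\begin{definition}[query]
A query consists of an upward closed set $U \subseteq \Real^m$ and a
linear order on $\Real^m$ that extends $\ge$. Its answer on a finite set
$P$ is the largest element of $P \cap U$ in this order, or $\bot$ if $P
\cap U = \emptyset$. We regard $\bot$ as smaller than every vector.
\end{definition}

Every access to $P$ in Algorithms~\ref{alg:select} and~\ref{alg:sweep}
is a query. For lines 3, 9 and 10 of $\sel$ this is immediate. For $\sw$
it follows from the monotonicity of the $\beta^j$. (The key is a version
of the Morton order on a quadtree.) The next query, and the decision to
stop, depend only on the preceding answers. The output is the set of all
vectors that occur as answers.

\begin{definition}[potential]
For a finite nonempty set $P$, let $I(P)$ be the sequence of answers in
the execution of $\sel(P)$. Two different such sequences answer the same
query at the first position where they differ, and we compare them by
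the order of that query.
\end{definition}

This is a lexicographic, hence linear, order on the values of $I$.

\begin{lemma}
\label{lem:query}
Let $P, P'$ be finite and nonempty, and let $a^1, \ldots, a^p$ be the
elements of $\sel(P)$ in the order in which they first occur as answers.
\begin{enumerate}
\item[(a)] Each $a^i$ is a maximal element of $P$.
\item[(b)] If $\{a^1, \ldots, a^i\} \subseteq P' \subseteq P$, then
  $\{a^1, \ldots, a^i\} \subseteq \sel(P')$. If $i = p$, then $I(P') =
  I(P)$ and $\sel(P') = \sel(P)$.
\item[(c)] If each element of $P'$ is weakly dominated by an element of
  $P$, then $I(P) \ge I(P')$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $y' \in U$ and $y \ge y'$, then $y \in U$, and $y$ is at least as
large as $y'$ in the order of the query. This gives (a). Applied at the
first position where $I(P)$ and $I(P')$ differ, it gives (c).

For (b), note that a query whose answer on $P$ is $\bot$ or an element
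of $P'$ has the same answer on $P'$. By induction, the two executions
agree up to and including the first occurrence of $a^i$. If $i = p$,
they agree throughout.
\end{proof}

\begin{theorem}
\label{the:conv}
The set $\A^* = \sel(\Y)$ consists of $\min\{k, |\Y^*|\}$ elements of
$\Y^*$. The archives satisfy $|\A_t| \le k$, and $\A_t = \A^*$ for all
large $t$ whenever every element of $\Y$ is generated infinitely often.
In Algorithm~\ref{RS} this happens with probability one, and the
expected time to reach $\A^*$ is at most $k|\X|$. Moreover, the archive
never deteriorates: if $1 \le t < t'$ and each element of $\A_{t'}$ is
weakly dominated by an element of $\A_t$, then $\A_{t'} = \A_t$.
\end{theorem}

\begin{proof}
Before line 9, $\sel$ has chosen at most $m + 2B(2^m - m - 1) \le k$
vectors, so it returns at most $k$. If it returns fewer, they weakly
dominate all of $P$. With Lemma~\ref{lem:query}(a) this proves the
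claims about sizes and $\A^* \subseteq \Y^*$.

Apply Lemma~\ref{lem:query}(b) with $P = \Y$ and $P' = \A_{t-1} \cup
\{f(x_t)\}$. Once $a^1, \ldots, a^i$ are all in the archive they stay
there, and $a^{i+1}$ joins them at the latest when it is next generated.
The expected waiting time for this is at most $|\X|$. After $p \le k$
such events the archive equals $\A^*$ forever.

Finally, parts (b) and (c) give $I(\A_{t+1}) = I(\A_t \cup
\{f(x_{t+1})\}) \ge I(\A_t)$. Under the last hypothesis, (c) also gives
$I(\A_t) \ge I(\A_{t'})$, so the two are equal. Each archive is the set
of vectors occurring in its potential, hence $\A_t = \A_{t'}$.
\end{proof}

From now on we consider the execution of $\sel(\Y)$. Line 3 finds the
best value of each objective, and all selected vectors lie in $\Y^*$.
In every stage, therefore,
\begin{equation}
\label{eq:frame}
o + s = \bar y, \qquad s \le r, \qquad
a \ge o \ \text{ for all $a$ selected before the stage.}
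\end{equation}
We say that $a$ $\e$-dominates $y$ \emph{on $S$} if $a_i + \e_i \ge y_i$
for all $i \in S$. The next lemma explains why a window may miss part of
the front.

\begin{lemma}
\label{lem:window}
Let $\e \ge 0$. Suppose that in every stage $S$, each $y \in \Y \cap W$
is $\e$-dominated on $S$ by a vector selected in that stage. Then $\A^*$
is an $\e$-Pareto set.
\end{lemma}

\begin{proof}
We show by induction on $|S|$ that each $y \in \Y$ is $\e$-dominated on
$S$ by a vector selected no later than stage $S$. For $|S| = 1$ we use
the vector from line 3. Let $|S| \ge 2$. If $y \in W$, the hypothesis
applies. Otherwise $y_i < o_i$ for some $i \in S$. By induction, some
$a$ selected before stage $S$ $\e$-dominates $y$ on $S \setminus \{i\}$,
and $a_i \ge o_i > y_i$ by (\ref{eq:frame}). The case $S = [m]$ is the
claim.
\end{proof}

As in \cite{L07}, all levels of a nested family of grids can share the
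same archive positions.

\begin{lemma}
\label{lem:sweep}
Let $C = \sw(\Y,S,o,s,b,n)$ be computed in stage $S$, and let $e = b +
j\one$ with $0 \le j \le \ell$. If $\beta_e(\Y \cap W)$ has at most $n$
maximal elements, then for each $y \in \Y \cap W$ there is a $c \in C$
with $c_i + 2^{1-e_i} s_i \ge y_i$ for all $i \in S$.
\end{lemma}

\begin{proof}
Let $c$ be added at a level $h \le j$. Suppose that $\beta^j(y) \ge
\beta^j(c)$ and $\beta^j(y) \ne \beta^j(c)$ for some $y \in \Y \cap W$.
By (\ref{eq:nested}), $\beta^{h'}(y) \ge \beta^{h'}(c)$ for all $h' \le
j$. Then $y$ satisfied the condition in line 3 when $c$ was chosen and
has a larger key, a contradiction. So $\beta^j(c)$ is maximal in
$\beta^j(\Y \cap W)$. No $c'$ added before $c$ has $\beta^j(c') =
\beta^j(c)$, since then $\beta^h(c') = \beta^h(c)$ would have excluded
$c$.

At the end of level $j$, the elements of $C$ therefore represent
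distinct maximal elements of $\beta^j(\Y \cap W)$. If $|C| = n$, they
represent all of them. If $|C| < n$, no vector satisfies the condition
in line 3. In both cases each $y \in \Y \cap W$ has a $c \in C$ with
$\beta_e(c) \ge \beta_e(y)$. This gives the claimed inequality if $s_i >
0$. If $s_i = 0$, then $c_i = y_i = \bar y_i$.
\end{proof}

We will use the following \emph{antichain bound}: an antichain in a
product of $d$ finite chains is no larger than the product of any $d-1$
of them. It holds because two vectors that agree in $d-1$ components are
comparable.

\begin{theorem}
\label{the:worst}
On every problem, $\A^*$ has normalized error at most
$32\,k^{-1/(m-1)}$. There are problems on which no set of $k$ vectors
has normalized error below $\frac12 k^{-1/(m-1)}$.
\end{theorem}

\begin{proof}
Let $j$ be the largest integer with $2^{j(m-1)} \le B$, so $0 \le j \le
\ell$. On $\Y \cap W$, each component of $\beta_{j\one}$ takes at most
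$\lfloor 2^{j-1} \rfloor + 1 \le 2^j$ values. By the antichain bound
there are at most $B$ maximal index vectors. Lemma~\ref{lem:sweep} with
$b = 0$ and $n = B$, together with Lemma~\ref{lem:window} and $s \le r$,
bounds the normalized error by $2^{1-j}$. Since $2^{(j+1)(m-1)} \ge B+1
> k/2^{m+1}$,
\[
2^{1-j} < 4 \cdot 2^{(m+1)/(m-1)} k^{-1/(m-1)} \le 32\,k^{-1/(m-1)} .
\]

For the second claim, let $Z_q$ be a largest subset of
$\{0,\ldots,q-1\}^m$ on which the sum of the components is constant. It
is an antichain, and there are at most $mq$ possible sums, so
\begin{equation}
\label{eq:Z}
q^{m-1}/m \le |Z_q| \le q^{m-1}.
\end{equation}
Take $\Y = Z_q$ with $q = \lfloor (mk)^{1/(m-1)} \rfloor + 1$. Then
$|\Y| > k$ and $r \le (q-1)\one$. A vector that is left out exceeds each
other vector by at least $1$ in some component. The normalized error is
thus at least $1/(q-1) \ge (mk)^{-1/(m-1)} \ge \frac12 k^{-1/(m-1)}$.
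\end{proof}

To adapt to the individual problem, we compare the grids of a stage with
those in the definition of $N(\e)$.

\begin{lemma}
\label{lem:count}
Let $\e \in (0,\infty)^m$ with $\e \ge r/k$. In stage $S$, for $i \in
S$, let $e_i$ be the least nonnegative integer with $2^{1-e_i} s_i \le
\e_i$. Then $e_i \le \ell$, and $\beta_e(\Y \cap W)$ has at most $N(\e)$
maximal elements.
\end{lemma}

\begin{proof}
The first claim follows from $2^{1-\ell} s_i \le r_i/k \le \e_i$. Put
$w_i = 2^{1-e_i} s_i$ if $i \in S$ and $e_i \ge 1$, and $w_i = \e_i$
otherwise. By the minimality of $e_i$ we have $\e/2 \le w \le \e$. Let
$\varphi(y)$ be the box index vector in the grid with origin $o$ and
mesh $w$, and let $\varphi_S(y)$ be its restriction to $S$.

We claim that $\varphi_S = \beta_e$ on $\Y \cap W$. This is clear in the
components with $e_i \ge 1$. If $e_i = 0$, then $0 \le y_i - o_i \le s_i
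\le \e_i/2$, and both components are $0$. Vectors in $W$ have $\varphi_S
\ge 0$, while for all others $\varphi_S$ has a negative component. Hence
each maximal element of $\beta_e(\Y \cap W)$ is maximal in
$\varphi_S(\Y)$. It is then the restriction of a maximal element of
$\varphi(\Y)$, and there are at most $N(\e)$ of those.
\end{proof}

We can now settle the two cases in which the ranges cause no difficulty.

\begin{theorem}
\label{the:known}
Let all components of $r$ be positive. Suppose that $m = 2$, or that $r$
is given and line 6 of $\sel$ is replaced by $s_i \leftarrow r_i$, $o_i
\leftarrow \max_{a \in \A} a_i - r_i$. Then the limit is an $\eta
r$-Pareto set for every $\eta \ge 1/k$ with $N(\eta r) \le k/2^{m+1}$.
\end{theorem}

\begin{proof}
For $m = 2$, line 3 selects the two ends of the front, so $s = r$. The
modified rule still accesses $P$ by queries that depend only on earlier
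answers. On $\Y$ it has $o = \underline y$ and thus satisfies
(\ref{eq:frame}), so the preceding proofs apply to it. In both cases $s
= r$, and for $\e = \eta r$ all $e_i$ in Lemma~\ref{lem:count} are
equal. As $N(\eta r) \le B$, the claim follows from
Lemma~\ref{lem:sweep} with $b = 0$ and $n = B$, and from
Lemma~\ref{lem:window}.
\end{proof}

In general the ratios $s_i/r_i$ are unknown and unequal. The sweeps with
$b \in D_S$ provide for this, which leads to the main result of this
section.

\begin{theorem}
\label{the:main}
Let $k \ge 2^{m+1}$, $1 \le \lambda \le k$ and $c_m =
1/(m\,2^{m+1}5^{m-1})$. With the rule of Algorithm~\ref{alg:select}, the
sequence $\{\A_t, t \in \Nat_0\}$ converges with probability one to a
set that is a $\lambda\e$-Pareto set simultaneously for all $\e \in
(0,\infty)^m$ with
\[
\e \ge r/k \qquad \text{and} \qquad N(\e) \le c_m k / \Lambda .
\]
For $\lambda = 1$, the second condition reads $N(\e) \le c_m k /
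\log^{m-1} k$.
\end{theorem}

\begin{proof}
By Theorem~\ref{the:conv} the limit is $\A^*$, which does not depend on
$\e$. From $g \ge \frac12 \log 2\lambda$, $\ell \le \log k + 2$, $\log
2\lambda \le \log k + 1$ and $\log k \ge 3$ we get
\[
\lfloor \ell/g \rfloor + 1 \le \frac{3 \log k + 5}{\log 2\lambda}
\le \frac{5 \log k}{\log 2\lambda}.
\]
Since $N(\e)$ is an integer, the hypothesis implies $N(\e) \le K$.

Fix a stage $S$, take $e$ from Lemma~\ref{lem:count}, and put $e'_i = g
\lfloor e_i/g \rfloor$. By (\ref{eq:nested}), $\beta_{e'}(\Y \cap W)$ is
the image of $\beta_e(\Y \cap W)$ under a monotone map. Each of its
maximal elements is the image of a maximal element, so it has at most
$K$ of them. With $j = \min_i e'_i \le \ell$, the vector $b = e' -
j\one$ belongs to $D_S$. Lemma~\ref{lem:sweep} applies to the sweep for
this $b$, and
\[
2^{1-e'_i} s_i \le 2^{g-1} \cdot 2^{1-e_i} s_i \le \lambda \e_i
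\qquad (i \in S).
\]
Lemma~\ref{lem:window}, with $\lambda\e$ in place of $\e$, completes the
proof.
\end{proof}

Within these limits, the tolerances can be chosen after the run. The
theorem also shows that the archive adapts to the dimension of the
front. Suppose that $d \ge 1$ and that the front, divided by its ranges,
can be covered by $O(\eta^{-d})$ cubes of side $\eta$ for all $0 < \eta
\le 1$. Each cube meets at most $3^m$ boxes, so $N(\eta r) =
O(\eta^{-d})$. For $\lambda = 1$ the normalized error is then
$O((\log^{m-1} k / k)^{1/d})$.

\section{Lower bounds}
\label{sec:lower}

We now show that the factor $\Lambda$ cannot be avoided for $m \ge 3$,
even with randomization and additional memory.

\begin{definition}[bounded archiver]
The state of a bounded archiver of capacity $k$ consists of an archive
of at most $k$ objective vectors, a list of at most $k'$ further
objective vectors, and a symbol from a finite set $\Sigma$. Here $k'$
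and $\Sigma$ are arbitrary but independent of the problem. The initial
state is fixed and stores no vectors. On reading $y = f(x_t)$, the
archiver draws a new state from a distribution that depends only on the
old state and $y$, and it stores no vectors other than $y$ and those of
the old state. It is convergent if, on every finite problem with uniform
independent sampling, its state is eventually constant with probability
one.
\end{definition}

Algorithm~\ref{alg:select} defines such an archiver with $k' = 0$ and
$|\Sigma| = 1$. In this section we describe problems by their
\emph{losses} $u = -y$, so that smaller values are better. A loss vector
is \emph{$\theta$-axial} if one component is at least $1$ and all others
lie in $[0,\theta]$.

The next lemma says that the ranges can be changed almost without
affecting the limit. An archiver that converges has to ignore the
dominated vectors of its problem. It cannot remember which these are, so
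it also ignores similar vectors that are not dominated. The counting
step is the one familiar from approximate membership testers
\cite{CFGMW78}.

\begin{lemma}
\label{lem:hide}
Let $m \ge 3$ and $\theta, \gamma \in (0,1)$, and let $M \subset
(\theta,1)^m$ and $R \subset [1,\infty)^m$ be finite. For every
convergent bounded archiver there are problems $\X_r$, $r \in R$, and
weights $\pi(\omega) \ge 0$ on finitely many states $\omega$, of total
weight at least $1 - \gamma$, such that for every $r \in R$:
\begin{enumerate}
\item[(a)] the problem $\X_r$ has range vector $r$, and its losses are
  the elements of $M$ and some $\theta$-axial vectors;
\item[(b)] on $\X_r$, the archiver converges to $\omega$ with
  probability at least $\pi(\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ consist of $1$ and all components of the vectors in $R$. Put
$\rho = \gamma/5$, and let $n$ be a large integer. For $i \in [m]$, $0
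\le j \le n$ and $v \in V$, let $a(i,j,v)$ be the vector with
\[
u_i = v, \qquad u_{i+1} = \theta j/n, \qquad u_{i+2} = \theta (1 - j/n),
\]
and all other components $0$. Subscripts are taken modulo $m$, and the
three are distinct because $m \ge 3$. For $J \subseteq [n]$ put
\[
U_J = M \cup \{ a(i,j,v) \mid i \in [m],\ j \in J \cup \{0\},\ v \in V
\}.
\]

A state \emph{ignores} a vector if reading that vector leaves it
unchanged with probability one. Let $Q(\omega)$ be the set of $j \in
[n]$ such that $\omega$ ignores $a(i,j,v)$ for all $i$ and $v$. Under
uniform sampling from $U_J$ there are finitely many states, and a state
that does not ignore all of $U_J$ is left with a fixed positive
probability in each step. So the limit $\omega$ almost surely ignores
all of $U_J$, and in particular $J \subseteq Q(\omega)$.

Choose $J$ by including each element of $[n]$ independently with
probability $\rho$, and run the archiver on $U_J$. For a fixed state
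$\omega$ with $|Q(\omega)| < (1-\rho)n$, the probability of $J \subseteq
Q(\omega)$ is at most $(1-\rho)^{\rho n}$. The number of possible states
is at most $|\Sigma| (|U_{[n]}| + 1)^{k+k'}$, a polynomial in $n$. For
large $n$, the union bound shows that the limit satisfies $|Q(\omega)|
\ge (1-\rho)n$ with probability at least $1 - \rho$. An independent
uniform $j \in [n]$ then lies in $Q(\omega) \setminus J$ with
probability at least $1 - 3\rho$. By averaging, we can fix $J$ and $j
\in [n] \setminus J$ such that the limit on $U_J$ satisfies $j \in
Q(\omega)$ with probability at least $1 - 3\rho$.

Call $\omega$ \emph{good} if it ignores all of $U_J$ and $j \in
Q(\omega)$. Choose a time $\tau$ at which the state of the run on $U_J$
is good with probability at least $1 - 4\rho$. For good $\omega$, let
$\pi(\omega)$ be $1 - \rho$ times the probability that this state is
$\omega$. Let $\pi(\omega) = 0$ for all other states. The total weight
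is at least $1 - 5\rho = 1 - \gamma$.

The problem $\X_r$ has $D$ solutions for each loss vector in $U_J$, and
one solution for each of the $m$ new vectors $a(i,j,r_i)$, $i \in [m]$.
Choose $D$ so large that, with probability at least $1 - \rho$, no new
vector is sampled up to time $\tau$. Conditional on this event, the
first $\tau$ samples are independent and uniform on $U_J$. A good state
ignores all vectors of $\X_r$, which proves (b).

It remains to compute the ranges. The smallest loss in objective $i$ is
$0$, attained by $a(i-1,0,1)$ and hence also on the front. A vector that
weakly dominates $a(i,j,r_i)$ is at most $\theta$ in all components
other than $i$. So it has the form $a(i,j',v)$, and components $i+1$ and
$i+2$ force $j' = j$. As $j \notin J \cup \{0\}$, it is $a(i,j,r_i)$
itself, which is therefore Pareto optimal. Any other vector with $u_i >
1$ has the form $a(i,j',v)$ with $j' \in J \cup \{0\}$ and is dominated
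by $a(i,j',1)$. The largest loss in objective $i$ on the front is thus
$r_i$, which proves (a).
\end{proof}

It follows that an archiver cannot first learn the ranges and then
proceed as in Theorem~\ref{the:known}.

\begin{theorem}
\label{the:nadir}
Let $m \ge 3$ and $c > 1$, and let $\hat r$ be any real function of the
state of a convergent bounded archiver. There is a problem on which,
with probability at least $1/3$, the limit of $\hat r$ lies outside
$[r_1/c, \, c\,r_1]$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:hide} with $\theta = \gamma = 1/3$, $M =
\emptyset$, and two range vectors whose first components are $1$ and
$2c^2$. The two intervals are disjoint. For one of them, the states
whose estimate lies outside it have total weight at least $1/3$.
\end{proof}

For the lower bound on the capacity, we let $M$ consist of many
clusters, each belonging to one range vector. Under its own range vector
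a cluster must be stored completely. Under any other it is flat in some
objective and contributes little to $N$.

\begin{theorem}
\label{the:lower}
For each $m \ge 3$ there are constants $C_m$ and $k_m$ with the
following property. Let $k \ge k_m$ and $1 \le \lambda \le k^{1/8}$. For
every convergent bounded archiver of capacity $k$ there are a finite
problem with positive ranges and a number $\eta \ge 1/k$ such that
\[
N(\eta r) \le C_m k / \Lambda ,
\]
and yet, with probability at least $1/2$, the limit archive is not a
$\lambda\eta r$-approximate Pareto set.
\end{theorem}

\begin{proof}
All implied constants depend only on $m$. Put
\[
G = 4\lambda, \qquad
L = \left\lfloor \frac{\log k}{4 \log G} \right\rfloor, \qquad
T = \Bigl\{ t \in \Nat_0^m \Bigm| \sum\nolimits_i t_i = L \Bigr\},
\]
\[
q = \left\lceil \left( \frac{3mk}{|T|} \right)^{1/(m-1)} \right\rceil,
\qquad
\delta = \frac{1}{2(L+2)}, \qquad
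\eta = \frac{\delta}{2\lambda q G^L}.
\]
We have $(L+1)^{m-1}/(m-1)! \le |T| \le (L+1)^{m-1}$ and
\[
\frac{\log k}{8 \log 2\lambda} \le L + 1 \le 1 + \log k .
\]
For large $k$ it follows that
\begin{equation}
\label{eq:q}
q \ge |T| \qquad \text{and} \qquad
q^{m-1} = O(k/|T|) = O(k/\Lambda).
\end{equation}
Since $G^L \le k^{1/4}$, $\lambda \le k^{1/8}$ and $q = O(k^{1/2})$, we
have $1/\eta = O(k^{7/8} \log k)$. Thus $\eta \ge 1/k$ for large $k$.

With $Z_q$ as in (\ref{eq:Z}), define for $t \in T$ the range vector
$r^t = (G^{t_1}, \ldots, G^{t_m})$ and the cluster
\[
M_t = \left\{ \bigl( (t_i + 1)\delta + 2\lambda\eta\, G^{t_i} z_i
\bigr)_{i \in [m]} \;\middle|\; z \in Z_q \right\}.
\]
By the choice of $\eta$, every $u \in M_t$ satisfies
\begin{equation}
\label{eq:cluster}
(t_i + 1)\delta \le u_i \qquad \text{and} \qquad
u_i + 2\lambda\eta\, r^t_i \le (t_i + 2)\delta \le 1/2 .
\end{equation}
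In particular, the clusters are disjoint. Apply Lemma~\ref{lem:hide}
with $M = \bigcup_t M_t$, $R = \{ r^t \mid t \in T \}$, $\theta = \eta/4
< \delta$ and $\gamma = 1/4$. As $|T|\,|Z_q| \ge 3k$, an archive
contains at most one third of the clusters completely. By averaging,
there is a $t \in T$ such that the states whose archive does not contain
all of $M_t$ have total weight at least $\frac23 \cdot \frac34 =
\frac12$. We take the problem with range vector $r = r^t$ and put $\e =
\eta r$.

First we show that a vector $u \in M_t$ is $\lambda\e$-dominated only by
itself. Let $u' \ne u$ be another loss vector of the problem. If $u' \in
M_t$, the corresponding elements of $Z_q$ have equal sums, so $z'_i \ge
z_i + 1$ for some $i$. If $u' \in M_{t'}$ with $t' \ne t$, then $t'_i
\ge t_i + 1$ for some $i$, and $u'_i \ge (t_i + 2)\delta$. If $u'$ is
axial, then $u'_i \ge 1$ for some $i$. In each case $u'_i \ge u_i +
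2\lambda\e_i$, in the last two by (\ref{eq:cluster}). Hence every
$\lambda\e$-approximate Pareto set contains $M_t$, and the limit archive
fails to be one with probability at least $1/2$.

It remains to bound $N(\e)$. Fix a grid with $\e/2 \le w \le \e$. The
nondominated boxes that meet a given part of the objective space form an
antichain, and we bound their number for each part.

Consider the axial vectors that are large in a given component. Since
$w_i \ge \eta/2 > \theta$ for all $i$, their box indices take at most
two values in each other component. By the antichain bound, all axial
vectors together contribute at most $m 2^{m-1}$ boxes. The cluster $M_t$
contributes at most $|Z_q| \le q^{m-1}$.

Now let $t' \ne t$, and let $d = \max_i (t_i - t'_i) \ge 1$ be attained
at $i$. In component $i$, the cluster $M_{t'}$ lies in an interval of
length
\[
2\lambda\eta\, G^{t_i - d} q = \tfrac12 G^{1-d} q\, \e_i
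\le 4^{1-d} q\, w_i .
\]
Its box indices therefore take at most $4^{1-d} q + 2$ values in this
component, and at most $q$ values in each of the others. By the
antichain bound it contributes at most $q^{m-2} (4^{1-d} q + 2)$ boxes.
The components of $t - t'$ sum to zero and so lie between $-(m-1)d$ and
$d$. Thus at most $(md+1)^{m-1}$ vectors $t'$ have a given value of $d$.
Altogether,
\[
N(\e) \le m 2^{m-1} + q^{m-1}
+ q^{m-1} \sum_{d \ge 1} (md+1)^{m-1} 4^{1-d} + 2 |T| q^{m-2} .
\]
The series converges, and by (\ref{eq:q}) the right-hand side is
$O(k/\Lambda)$.
\end{proof}

\section{Conclusions}

On finite search spaces, a grid whose boundaries follow the archive can
be made to converge for any number of objectives, with an error bound
that does not depend on their units. In the worst case over all fronts,
not knowing the ranges costs only a constant factor in the error.
Measured against the grid size of the individual problem, for errors
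$\eta \ge 1/k$, it costs a constant factor in capacity for two
objectives and a factor of order $\log^{m-1} k$ for every fixed $m \ge
3$.

The constant $c_m$ is exponentially small in $m$, so
Theorem~\ref{the:main} is an asymptotic result, and a rule for small
archives would have to divide its capacity more carefully. The lower
bounds require the whole state to converge and do not cover archivers
that keep an iteration counter. Infinite objective spaces have not been
treated. There the vectors that determine the windows need not settle
after finitely many steps, and a different argument would be required.

\begin{thebibliography}{99}

\bibitem{BF14} K.~Bringmann and T.~Friedrich. Convergence of
hypervolume-based archiving algorithms. \emph{IEEE Transactions on
Evolutionary Computation}, 18(5):643--657, 2014.

\bibitem{CFGMW78} L.~Carter, R.~Floyd, J.~Gill, G.~Markowsky, and
M.~Wegman. Exact and approximate membership testers. In \emph{Proc.\
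STOC}, pages 59--65, 1978.

\bibitem{DY09} I.~Diakonikolas and M.~Yannakakis. Small approximate
Pareto sets for biobjective shortest paths and other problems.
\emph{SIAM Journal on Computing}, 39(4):1340--1371, 2009.

\bibitem{ET03} M.~Ehrgott and D.~Tenfelde-Podehl. Computation of ideal
and nadir values and implications for their use in MCDM methods.
\emph{European Journal of Operational Research}, 151(1):119--139, 2003.

\bibitem{IS88} H.~Isermann and R.~E. Steuer. Computational experience
concerning payoff tables and minimum criterion values over the efficient
set. \emph{European Journal of Operational Research}, 33(1):91--97,
1988.

\bibitem{KC03} J.~Knowles and D.~Corne. Properties of an adaptive
archiving algorithm for storing nondominated vectors. \emph{IEEE
Transactions on Evolutionary Computation}, 7(2):100--116, 2003.

\bibitem{L07} M.~Laumanns. Stochastic convergence of random search to
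fixed size Pareto set approximations. arXiv:0711.2949, 2007.

\bibitem{LTDZ02} M.~Laumanns, L.~Thiele, K.~Deb, and E.~Zitzler.
Combining convergence and diversity in evolutionary multiobjective
optimization. \emph{Evolutionary Computation}, 10(3):263--282, 2002.

\bibitem{LZ11} M.~Laumanns and R.~Zenklusen. Stochastic convergence of
random search methods to fixed size Pareto front approximations.
\emph{European Journal of Operational Research}, 213(2):414--421, 2011.

\bibitem{LLY24} M.~Li, M.~L\'opez-Ib\'a\~nez, and X.~Yao.
Multi-objective archiving. \emph{IEEE Transactions on Evolutionary
Computation}, 28(3), 2024. arXiv:2303.09685.

\bibitem{LKL11} M.~L\'opez-Ib\'a\~nez, J.~Knowles, and M.~Laumanns. On
sequential online archiving of objective vectors. In \emph{Proc.\ EMO},
LNCS 6576, pages 46--60, 2011.

\bibitem{PY00} C.~H. Papadimitriou and M.~Yannakakis. On the
approximability of trade-offs and optimal access of web sources. In
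\emph{Proc.\ FOCS}, pages 86--92, 2000.

\bibitem{RA00} G.~Rudolph and A.~Agapie. Convergence properties of some
multi-objective evolutionary algorithms. In \emph{Proc.\ CEC}, pages
1010--1016, 2000.

\end{thebibliography}

\end{document}
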